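\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\Td}{\mathbb T^d}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\sA}{\mathsf A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Ex}{Ex}
\DeclareMathOperator{\dv}{div}

\title{Second-Order Mean Optimality of Feedback Laws from a Monotone Hamilton--Jacobi--Bellman Scheme: Smooth Fully Actuated Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

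\begin{document}
\maketitle

\begin{abstract}
We study the feedback produced by the centered monotone scheme behind semi-discrete policy iteration, when that feedback drives the original deterministic system. We consider fully actuated problems on the torus with smooth data, a running cost that is uniformly convex in the control, and inactive control bounds. The scheme is only first order accurate, and no structure is assumed for the shocks and conjugate points of the value function. We prove that the excess closed-loop cost, averaged over initial conditions, is nevertheless $O(h^2)$. More generally, its $L^p$ norm is $O(h^{1+1/p})$ for $1\le p<\infty$. The results hold on every finite horizon, with averages over initial time and state. They also hold for discounted problems whose optimal trajectories enter a trapping region where the value function is smooth and the optimal flow does not expand exponentially. They apply to a locally averaged feedback computed on one grid, and to the pointwise policy of the scheme when the control Hessian of the cost is diagonal. In the presence of a shock, no feedback with Lipschitz constant $O(1/h)$ achieves a better order.
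\end{abstract}

\section{Introduction}

Policy iteration (PI) \cite{Howard} alternates between evaluating a feedback and improving it. In deterministic continuous-time control, the improvement step calls for a gradient that may not exist. Tang, Tran and Zhang \cite{TTZ} overcame this on a finite horizon by using centered differences and artificial viscosity. Cho and Kim \cite{CK} developed the discounted version,
\[
\lambda V^h+H(x,\nabla_hV^h)=Nh\Delta_hV^h .
\]
They proved that PI converges geometrically to $V^h$ and that, under a condition on the discount, $\|V^h-V\|_\infty\le C\sqrt h$, where $V$ is the value function.

These estimates concern the cost of a controlled random walk. The purpose of the computation, however, is a feedback $\beta$ for an ordinary differential equation. Its quality is measured by the \emph{regret}
\[
R(x)=\bigl(\text{cost of the deterministic closed loop started at }x\bigr)-V(x).
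\]
The one-dimensional benchmark of \cite{CK} suggests that $R$ may be much smaller than $V^h-V$. There the interior error is essentially a constant of order $h$, which the feedback does not see. That benchmark is smooth. When $V$ has a shock, the continuous field $\beta$ can have spurious equilibria, and $\sup R$ need not tend to zero (Remark~\ref{rem:example}). The natural question is therefore how $R$ is distributed over initial conditions.

Earlier results are either local or of lower order. Small-noise expansions in regions of strong regularity go back to Fleming \cite{Fleming}. For Markov chain schemes, expansions, convergence of feedbacks and second-order corrections in such regions were obtained in \cite{DJ,DS,SD}. These statements are not uniform up to the singular set. Almost everywhere convergence of the policies of the present scheme, without a rate, is treated in \cite{TTZ}. For nonsmooth values, Jones and Peet \cite{JP} bound the regret by a Sobolev error of the approximate value. Kunisch and V\'asquez-Varas \cite{KV} use semiconcavity to obtain $L^p$ regret bounds for smooth feedbacks. Across a shock, the squared $L^2$ error of a feedback with Lipschitz constant $O(1/h)$ is at least of order $h$, so a bound through that quantity stops at first order. The $L^1$ theory for the values \cite{LT} is also of first order.

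We work with fully actuated problems with smooth periodic data, a uniformly convex cost and inactive control bounds. The feedback is either a local average computed on one grid or, when the control Hessian is diagonal, the pointwise policy of the scheme. We prove three results.

First, on every finite horizon and in every dimension,
\[
\int_0^T\!\!\int_{\Td}\bigl(e^{\delta R/h}-1\bigr)\,dx\,dt\le Ch
\]
for some $\delta>0$. Thus the mean regret is $O(h^2)$, with no logarithmic factor and no hypothesis on the singular set. The closed-loop cost is what classical, inviscid policy evaluation returns. One such evaluation therefore turns a first-order monotone scheme into a second-order $L^1$ approximation of the viscosity solution.

Second, the estimate holds for discounted problems with a smooth trapping region on which the optimal flow does not expand exponentially. This includes stabilization of nondegenerate equilibria with a small discount. The grid feedback attains the estimate after $O(h^{-1}\log(1/h))$ policy iterations.

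Third, when there is a shock, the resulting $L^p$ orders are optimal among all feedbacks with Lipschitz constant $O(1/h)$, even those designed from the exact value function.

The proof attaches two scales to a point: the time $\tau$ for which its optimal trajectory can be continued backward as a minimizer, and the reciprocal $\kappa$ of the size of the Hessian of the value. An inequality of Glaeser type \cite{Glaeser} shows that the value is smooth on a ball of radius comparable to $\tau\sqrt\kappa$. This makes the expansions of \cite{Fleming,DJ} quantitative down to the layer $\tau\kappa\approx h$, which has measure $O(h)$. In that layer we bound the regret by the logarithm of the Jacobian of the closed-loop flow. This bound is a pathwise relative of the entropy estimates used for vanishing viscosity rates in \cite{CD,CG}. A packing argument then sums over singularities of all sizes.

Section~\ref{sec:setup} contains the setting and the main statements. Sections~\ref{sec:scheme} and~\ref{sec:geom} treat the scheme and the value function, respectively. The main theorems are proved in Section~\ref{sec:conv}, and Section~\ref{sec:sharp} gives the lower bound and examples.

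\section{Problem setup}\label{sec:setup}

\subsection{Finite-horizon and discounted control}

Functions on $\Td=\Rd/\mathbb Z^d$ are identified with periodic functions. The dynamics are $\dot x=a$, and the finite-horizon value is
\[
u(t,x)=\inf_{z(t)=x}\Bigl\{\int_t^Tc(r,z,\dot z)\,dr+g(z(T))\Bigr\}.
\]
Set $H(t,x,p)=\sup_{a\in\Rd}\{-c(t,x,a)-a\cdot p\}$. The maximizer is $\alpha(t,x,p)=-H_p(t,x,p)$, and $u$ is the viscosity solution of $-\partial_tu+H(t,x,\nabla u)=0$, $u(T)=g$. In the discounted problem $c$ does not depend on $t$, $\lambda>0$, and
\[
V(x)=\inf_{z(0)=x}\int_0^\infty e^{-\lambda r}c(z,\dot z)\,dr .
\]

\begin{assumption}\label{ass:A}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item \textbf{Smoothness and convexity.} The functions $c$ and $g$ are $C^\infty$ and periodic in $x$. Moreover $\theta I\le D_a^2c\le\theta^{-1}I$ for some $\theta>0$, and $|\partial_tc|\le C(1+|a|^2)$.
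\item \textbf{Inactive bounds and monotonicity.} The scheme uses a compact convex set $A\subset\Rd$ and a constant $N\ge\max\{1,\frac12\max_A|a|\}$. For some $\delta_0>0$, we have $\alpha(t,x,p)\in A$ whenever $|p|\le\sqrt d\,\Lip u(t,\cdot)+\delta_0$.
\end{enumerate}
In the discounted problem, $g$ is absent and $V$ replaces $u(t,\cdot)$.
\end{assumption}

The values are Lipschitz, so (A2) holds for every sufficiently large ball $A$. Dynamics $\dot x=b(x)+a$ with cost $q(x)+\frac12|a|^2$ are included by taking the velocity as the control. The control Hessian is then diagonal.

We use the standard theory of such problems \cite{CS,Mather}. Minimizers exist, with a free or a fixed endpoint. They solve
\begin{equation}\label{eq:ham}
\dot x=-H_p,\qquad \dot p=H_x,\qquad p=-\nabla_ac(t,x,\dot x).
\end{equation}
This flow is complete because $|dH/dt|\le C(1+|H|)$. For the same reason, a minimizer with bounded mean velocity has bounded velocity. The costate of an optimal trajectory is a supergradient of the value. Hence optimal velocities lie in $A$, and restricting the controls to $A$ does not change the value.

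\subsection{The scheme and its feedback laws}

Let $1/h$ be an integer, and let $\nabla_h$ and $\Delta_h$ be the centered gradient and Laplacian with step $h$. Let $H_A$ be defined like $H$, with the supremum taken over $A$. The schemes of \cite{TTZ} and \cite{CK} are
\begin{gather}
-\partial_tU+H_A(t,x,\nabla_hU)=Nh\Delta_hU,\qquad U(T)=g+hg_1,\label{eq:U}\\
\lambda V^h+H_A(x,\nabla_hV^h)=Nh\Delta_hV^h.\label{eq:Vh}
\end{gather}
Both are imposed at every $x$. Ordinarily $g_1=0$. We allow a fixed $g_1\in C^\infty(\Td)$ for use in Section~\ref{sec:disc}. We consider two feedbacks.

\paragraph{(P) The pointwise policy.} If $D_a^2c$ is diagonal, let $\beta=\alpha(t,x,\nabla_hU)$. This is the policy to which PI converges.

\paragraph{(G) The grid feedback.} For general $c$, let $\widetilde U$ be a periodic function on $[0,T]\times h\mathbb Z^d$, continuous in $t$, with $|\widetilde U-U|\le Ch^2$. Let $\bar p(t,y)$ be the value of $\nabla_h\widetilde U$ at the node nearest to $y$, and put
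\[
\beta=\alpha(t,x,\eta_h*\bar p),\qquad \eta_h(z)=(2\omega h)^{-d}e^{-(|z_1|+\dots+|z_d|)/(\omega h)} .
\]
Here $\omega\ge1$ is a sufficiently large constant, independent of $h$.

\medskip
Let $\Psi_{t,s}$ be the flow of $\dot z=\beta(s,z)$. With $z(s)=\Psi_{t,s}(x)$, the regret is
\[
R(t,x)=\int_t^Tc(s,z,\dot z)\,ds+g(z(T))-u(t,x)\ge0 .
\]
In the discounted problem the feedbacks are built in the same way from $V^h$, and $R(x)=\int_0^\infty e^{-\lambda s}c(z,\dot z)\,ds-V(x)$.

\paragraph{Notation.} Constants depend on the data and on the constants in (G), but not on $h$, which is assumed small. We write $\lesssim$ and $\asymp$ for inequalities up to such constants. The symbol $D^k$ denotes spatial derivatives. The gap $G(t,x,p,a)=c(t,x,a)+a\cdot p+H(t,x,p)$ satisfies
\begin{equation}\label{eq:gap}
\tfrac\theta2|a-\alpha(t,x,p)|^2\le G(t,x,p,a)\le\tfrac1{2\theta}|a-\alpha(t,x,p)|^2 .
\end{equation}
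The \emph{excess} of a path is
\[
\Ex(z;t,s)=\int_t^sc(r,z,\dot z)\,dr+u(s,z(s))-u(t,z(t)).
\]
It is nonnegative and additive over intervals. It equals $\int_t^sG(r,z,\nabla u,\dot z)\,dr$ if $u$ is differentiable at $(r,z(r))$ for almost every $r$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:A}, let $\beta$ be of type (G), or of type (P) with $D_a^2c$ diagonal. There are $\delta,C>0$ such that, for all small $h$,
\[
\int_0^T\!\!\int_{\Td}\bigl(e^{\delta R/h}-1\bigr)\,dx\,dt\le Ch .
\]
In particular, $\|R\|_{L^p((0,T)\times\Td)}\le C_p\,h^{1+1/p}$ for $1\le p<\infty$.
\end{theorem}

On an infinite horizon we also need a condition on the long-run behavior of optimal trajectories. It places no restriction on the singularities of $V$ outside the trapping region.

\begin{assumption}\label{ass:T}
There is $Q\in C^\infty(\Td)$ with the following properties, where $\Omega_r=\{Q<r\}$ and $f=\alpha(x,\nabla V)$.
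\begin{enumerate}[label=(T\arabic*)]
\item $V$ is smooth near $\{Q\le5\}$, and $f\cdot\nabla Q<0$ on $\{1\le Q\le5\}$.
\item Every optimal trajectory meets $\Omega_1$.
\item The flow $\Phi_t$ of $f$ satisfies $|D\Phi_t|\le C_\eps e^{\eps t}$ on $\Omega_5$ for all $t\ge0$ and every $\eps>0$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:disc}
Consider the discounted problem under Assumptions~\ref{ass:A} and~\ref{ass:T}. Let $\beta$ be of type (G), or of type (P) with $D_a^2c$ diagonal. There are $\delta,C>0$ such that, for all small $h$,
\[
\int_{\Td}\bigl(e^{\delta R/h}-1\bigr)\,dx\le Ch .
\]
In particular, $\|R\|_{L^p(\Td)}\le C_p\,h^{1+1/p}$ for $1\le p<\infty$.
\end{theorem}

\begin{corollary}
Under Assumptions~\ref{ass:A} and~\ref{ass:T}, run PI for \eqref{eq:Vh} on the periodic grid $h\mathbb Z^d$ from any initial policy. If $n\ge\frac{2(2dN+\lambda h)}{\lambda h}\log\frac1h$, then the grid feedback built from the $n$th value iterate has mean regret at most $Ch^2$.
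\end{corollary}

\begin{proof}
By \cite[Theorem 5.2]{CK}, the $n$th iterate is within $2\lambda^{-1}\max_{\Td\times A}|c|\,(1+\frac{\lambda h}{2dN})^{-n}$ of $V^h$. The Lipschitz policy map required there is provided by uniform convexity. For the stated $n$ this bound is $O(h^2)$, which is the tolerance in (G).
\end{proof}

\section{Structural properties of the scheme}\label{sec:scheme}

\subsection{The controlled walk}

Given a Borel control $a=a(r,z)\in A$, let $z(\cdot)$ jump by $\pm he_i$ at rates $N/h\pm a_i/(2h)$. Its generator is $a\cdot\nabla_h+Nh\Delta_h$, and
\[
z(r)=z(t)+\int_t^ra\,dr'+M(r)
\]
with a martingale $M$ satisfying $\mathbb E|M(r)|^2=2dNh(r-t)$. The jump times form a Poisson process of rate $2dN/h$. The Burkholder--Davis--Gundy inequality therefore gives
\begin{equation}\label{eq:BDG}
\mathbb E\sup_{t\le r\le t+l}|M(r)|^{2k}\le C_k(hl)^k\qquad(l\ge h).
\end{equation}
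By Dynkin's formula, $U$ and $V^h$ are the minimal expected costs of this walk; see also \cite{KKCK}.

\begin{lemma}\label{lem:basic}
The function $U(t,\cdot)$ is Lipschitz and semiconcave, uniformly in $t$ and $h$, and $|U-u|\lesssim\sqrt h$. It is smooth and solves \eqref{eq:U} with $H$ in place of $H_A$. Both feedbacks take values in $A$. Along every optimal trajectory $\gamma$,
\begin{equation}\label{eq:mono}
(U-u)(t,\gamma(t))\le(U-u)(s,\gamma(s))+Ch\qquad(t\le s).
\end{equation}
The same statements hold for $V^h$ and $V$, with $V^h\le V+Ch$ in place of \eqref{eq:mono}.
\end{lemma}

\begin{proof}
Write the control as a function of time and of the displacement from the initial point $x$. The expected cost is then a function of $x$ with uniformly bounded first and second derivatives. Taking the infimum proves the Lipschitz and semiconcavity bounds. Comparing $z$ with the path $z-M$ gives $U\ge u-C\sqrt h$.

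With the open-loop control $\dot\gamma$, the walk is $\gamma+M$. Hence
\[
U(t,\gamma(t))\le\mathbb E\Bigl[\int_t^sc(r,\gamma+M,\dot\gamma)\,dr+U(s,\gamma(s)+M(s))\Bigr].
\]
Semiconcavity and $\mathbb EM=0$ give \eqref{eq:mono}, and $s=T$ gives $U\le u+Ch$.

If $D^2\varphi\le KI$, a step against the gradient shows that, for every $\psi$,
\begin{equation}\label{eq:lip}
\Lip\varphi\le\Lip\psi+2\sqrt{K\|\varphi-\psi\|_\infty}.
\end{equation}
Thus $|\nabla_hU|\le\sqrt d\,\Lip u(t,\cdot)+Ch^{1/4}$, and (A2) applies. Finally, the values of $U$ on $x+h\mathbb Z^d$ solve a finite system of differential equations that depends smoothly on $x$. The discounted case is the same, except that smoothness follows from the implicit function theorem, the Jacobian being strictly diagonally dominant.
\end{proof}

From now on $K$ is a constant with $D^2U\le(K-1)I$.

\subsection{Cost and volume expansion}

\begin{proposition}\label{prop:F}
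Both feedbacks satisfy $\dv\beta\ge-C$ and the following estimates, for some $\delta_1,C_0>0$.
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item For all $p$, $\ |\beta(t,x)-\alpha(t,x,p)|\lesssim h+\sup_{z\in\Rd}e^{-\delta_1|z-x|/h}\,|\nabla U(t,z)-p|$.
\item Along $z(r)=\Psi_{t,r}(x)$,
\[
\int_t^sc(r,z,\dot z)\,dr+U(s,z(s))-U(t,x)\le C_0h\log\det D\Psi_{t,s}(x)+Ch .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Each component of $\nabla_hU$ is an average of a partial derivative over a segment of length $2h$. This gives (F1), with $\delta_1=1/(2\omega)$ in case (G).

For (F2), we find functions $\bar U=U+O(h)$ and $\bar m\ge1$ such that
\begin{equation}\label{eq:two}
|\partial_t\bar U+\beta\cdot\nabla\bar U+c(t,x,\beta)|\lesssim h\bar m,\qquad \dv\beta\ge\tfrac\theta2\bar m-C .
\end{equation}
Then (F2) follows by integration along $z$, since $\int_t^s\dv\beta\,dr=\log\det D\Psi_{t,s}$.

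\emph{Case (P).} Take $\bar U=U$ and $\bar m=\sum_im_i$, where
\[
m_i(t,x)=\frac1{2h}\int_{-h}^h(K-\partial_i^2U)(t,x+re_i)\,dr\ge1 .
\]
The oscillation of $\partial_iU$ on this segment is $O(hm_i)$. The first expression in \eqref{eq:two} equals $-Nh\Delta_hU+\beta\cdot(\nabla U-\nabla_hU)$, so it is $O(h\bar m)$. Since $H_{pp}$ is diagonal, $\dv\beta=\sum_iH_{p_ip_i}(m_i-K)+O(1)$.

\emph{Case (G).} A smooth convex function $v$ satisfies
\[
\operatorname{osc}_{B_r}\nabla v\lesssim r\,|B_{4r}|^{-1}\int_{B_{4r}}\Delta v .
\]
To see this, subtract the tangent plane at the center. The spherical mean $\bar v$ is then convex in the radius, so $\bar v(4r)\le4r\bar v'(4r)\lesssim r^2|B_{4r}|^{-1}\int_{B_{4r}}\Delta v$. This bounds $v$ on $B_{2r}$ by subharmonicity, and hence $\nabla v$ on $B_r$.

Apply this to $v=K|x|^2/2-U$. Put $m=\Delta v\ge1$, $\bar m=\eta_h*m$, $\bar U=\eta_h*U$, and
\[
o(t,y)=h+\operatorname{osc}_{B(y,(d+1)h)}\nabla U .
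\]
Translations of size $O(h)$ change $\eta_h$ by a bounded factor. Thus $\eta_h*o\le Ch\bar m$, with $C$ independent of $\omega$. We also have $|\bar p-\nabla U|\lesssim o$ and $|\nabla\eta_h|\le\sqrt d\,\eta_h/(\omega h)$. Hence $P=\eta_h*\bar p$ satisfies
\[
|P-\nabla\bar U|\le Ch\bar m,\qquad |DP-D^2\bar U|\le C\bar m/\omega .
\]
The matrix $KI-D^2\bar U$ is positive and has trace $\bar m$. It follows that $\dv\beta\ge(\theta-C/\omega)\bar m-C$. For large $\omega$ this is the second bound in \eqref{eq:two}.

For the first bound, the scheme gives $\partial_tU=H(t,y,\nabla U)+O(o)$. The $L^1$ Poincar\'e inequality for the exponential measure gives
\[
\int\eta_h(x-y)\,|\nabla U(t,y)-\nabla\bar U(t,x)|\,dy\lesssim h\,\eta_h*|D^2U|\lesssim h\bar m .
\]
(That inequality follows, one coordinate at a time, from $\int|F-F(0)|e^{-|r|}\,dr\le\int|F'|e^{-|r|}\,dr$.) Therefore $\partial_t\bar U=H(t,x,P)+O(h\bar m)$. Since $H(t,x,P)=-c(t,x,\beta)-\beta\cdot P$, the first bound follows.
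\end{proof}

The proof did not use the terminal condition, so it applies also to $e^{-\lambda t}V^h$ with the cost $e^{-\lambda t}c$. Because $\dv\beta\ge-C$, the constant $C_0$ may be increased.

\section{Geometry of the value function}\label{sec:geom}

\subsection{The regularity radius}

Let $(X,P)(t,y)$ solve \eqref{eq:ham} with $(X,P)(T,y)=(y,\nabla g(y))$. Let $S(t,y)$ be the cost of $X(\cdot,y)$ from time $t$, so that $d_yS=P\cdot d_yX$. Translating this path by a vector changes its cost by a function with gradient $P$ at the origin and bounded Hessian. After increasing $K$, we obtain
\begin{equation}\label{eq:trans}
u(t,z)\le S+P\cdot(z-X)+\tfrac{K-1}2|z-X|^2\qquad\text{for all }t,y,z .
\end{equation}
In particular $D^2u\le(K-1)I$.

Let $\sigma(y)\in[0,T]$ be the earliest time from which $X(\cdot,y)$ is optimal. The function $\sigma$ is lower semicontinuous. A point $(t,X(t,y))$ with $t>\sigma(y)$ is called \emph{regular}. We use the following classical facts \cite[Chapter 6]{CS}. A point with $t>0$ is regular if and only if exactly one optimal characteristic starts there and $D_yX(t,y)$ is invertible. The regular set is relatively open, and on it $u$ is smooth with $\nabla u=P$.

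On the regular set let $f=\alpha(t,x,\nabla u)$, with flow $\Phi_{t,s}$. Let $\kappa\in(0,1]$ be the least eigenvalue of $\sA=(KI-D^2u)^{-1}$, and define
\[
\tau=t-\sigma(y),\qquad \rho=\tau\sqrt\kappa,\qquad \nu=\frac{\tau\kappa}h,\qquad \B_\eps(t,x)=\{z:|z-x|\le\eps\rho(t,x)\}.
\]
Given a regular point $(t,x)$, we write $\gamma(s)=\Phi_{t,s}(x)$. The symbols $\tau_s,\kappa_s,\rho_s,\nu_s$ denote values at $(s,\gamma(s))$.

\begin{lemma}\label{lem:geom}
There is $\eps_0>0$ such that the following hold at every regular point $(t,x)=(t,X(t,y))$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\kappa\asymp\kappa_*(y)+\tau$, where $\kappa_*(y)\ge0$ depends only on $y$.
\item $|D^ku|\le C_k\kappa^{2-3k/2}$ for $k\ge2$.
\item $|D^3u|\lesssim\kappa^{-2}\mu(t,y)$, where $\int_{\sigma(y)}^T\mu(t,y)^2\,dt\lesssim1$.
\item If $z\in\B_{\eps_0}(t,x)$, then $(t,z)$ is regular, $\tau(t,z)\asymp\tau$ and $\kappa(t,z)\asymp\kappa$. Its characteristic is optimal from time $t-\tau/2$ and stays within $C|z-x|$ of $X(\cdot,y)$ on $[t-\tau/2,t]$.
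\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a lower paraboloid.} For $|z|\le\tau$, perturb $X(\cdot,y)$ on $[t-\tau,t]$ by the linear function that goes from $0$ to $z$. The cost changes by $-P\cdot z+O(|z|^2/\tau)$. Optimality from time $t-\tau$ gives
\begin{equation}\label{eq:parab}
u(t,x+z)\ge u(t,x)+\nabla u(t,x)\cdot z-C|z|^2/\tau .
\end{equation}
For $|z|>\tau$ this holds because $u$ is Lipschitz. Hence $\kappa\gtrsim\tau$.

Let $v(z)=K|z|^2/2-u(t,z)$, which is convex, and let $\xi_0=\nabla v(x)$. By \eqref{eq:parab} and convexity,
\begin{equation}\label{eq:sub}
|\xi-\xi_0|\lesssim|z|/\tau\qquad\text{for every }\xi\in\partial v(x+z).
\end{equation}

\emph{Step 2: a smooth dual function.} Put $\Xi=KX-P$. At $(t,y)$ we have $D_yX=\sA D_y\Xi$ and $D_yP=(K\sA-I)D_y\Xi$, with $0<\sA\le I$. The pair $(D_yX,D_yP)$ is bounded below, because it solves a linear system with bounded coefficients and $D_yX(T)=I$. Therefore $D_y\Xi$ has a uniformly bounded inverse. So $\Xi(t,\cdot)$ has a local inverse on a ball $B(\xi_0,r_0)$, with $r_0$ and all derivative bounds uniform. On this ball define $\psi$ by
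\[
\psi(\Xi)=\tfrac K2|X|^2-P\cdot X+S .
\]
Then $\nabla\psi(\Xi)=X$ and $D^2\psi(\xi_0)=\sA$. The derivatives of $\psi$ of order at least two are uniformly bounded. Inequality \eqref{eq:trans} implies
\begin{equation}\label{eq:fenchel}
v(z)\ge\xi\cdot z-\psi(\xi)\qquad(z\in\Rd,\ \xi\in B(\xi_0,r_0)).
\end{equation}
Equality holds at $z=\nabla\psi(\xi)$ if the characteristic corresponding to $\xi$ is optimal from time $t$. Taking $z=x$ gives
\[
\phi(q):=\psi(\xi_0+q)-\psi(\xi_0)-x\cdot q\ge0 .
\]
Write $|q|_\sA^2=\sA q\cdot q$ and $\mathsf B=D^3\psi(\xi_0)$. For a unit vector $q$, apply Taylor's formula to $\phi(\pm rq)\ge0$ with $r=r_0|q|_\sA/2$. After homogenizing, we obtain
\begin{equation}\label{eq:glaeser}
|\mathsf B[q,q,q]|\lesssim|q|_\sA|q|^2\qquad(q\in\Rd).
\end{equation}

\emph{Step 3: proof of (a) and (c).} The tensors $\sA$ and $\mathsf B$ are polynomials in $(D_y\Xi)^{-1}$ and derivatives of $X$ and $\Xi$. They are therefore uniformly Lipschitz in $t\in(\sigma(y),T]$. Their limits $\sA_*,\mathsf B_*$ as $t\downarrow\sigma(y)$ satisfy \eqref{eq:glaeser}. Let $a_1,\dots,a_d\ge0$ be the eigenvalues of $\sA_*$, and let $\kappa_*$ be the least. Then $|\kappa-\kappa_*|\lesssim\tau\lesssim\kappa$, which is (a).

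Near $x$, the map $\nabla v$ is the inverse of $\nabla\psi$. Hence $D^3u[z,z,z]=\mathsf B[q,q,q]$ with $q=\sA^{-1}z$. For $|z|=1$ we have $|q|\le1/\kappa\lesssim1/\tau$ and $|\sA_*q|\le1+C\tau|q|\lesssim1$. In an eigenbasis of $\sA_*$ this gives $|q_j|\lesssim1/(a_j+\tau)$. Consequently
\[
|\mathsf B[q,q,q]|\lesssim|q|_{\sA_*}|q|^2+\tau|q|^3\lesssim\kappa^{-2}\mu,\qquad \mu^2:=1+\sum_j\frac{a_j}{(a_j+\tau)^2}.
\]
Since $\int\mu^2\,dt\le T+d$, polarization proves (c).

\emph{Step 4: no other branch is optimal nearby.} Let $|z|\le\delta\tau\sqrt\kappa$ with $\delta$ small. Let $X(\cdot,y')$ be any optimal characteristic from $(t,x+z)$. By \eqref{eq:trans}, $\xi=\Xi(t,y')$ belongs to $\partial v(x+z)$. By \eqref{eq:sub}, $q=\xi-\xi_0$ satisfies $|q|\lesssim\delta\sqrt\kappa$. The two characteristics are $O(\delta)$ apart in phase space at time $t$, so $|y'-y|\lesssim\delta$. Thus $y'$ is given by the local inverse of Step 2, and $\nabla\phi(q)=z$.

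At the point $x+z$, \eqref{eq:fenchel} is an equality for $\xi$ and an inequality for $\xi_0$. This yields $\phi(q)\le q\cdot z$. On the other hand $|q|^2\lesssim\delta|q|_\sA$, so Taylor's formula and \eqref{eq:glaeser} give $\phi(q)\ge\frac14|q|_\sA^2$. Hence
\begin{equation}\label{eq:qsmall}
|q|_\sA^2\le4|q||z|\lesssim\delta^2\tau\kappa\lesssim\delta^2\kappa^2 .
\end{equation}
Define $\tilde\phi(\zeta)=\kappa^{-2}\phi(\kappa\sA^{-1/2}\zeta)$. Since $|\kappa\sA^{-1/2}|=\sqrt\kappa$, its derivatives of order at least four are uniformly bounded. So are its third derivatives, by \eqref{eq:glaeser}. Also $D^2\tilde\phi(0)=I$, so $\frac12I\le D^2\tilde\phi\le2I$ on a fixed ball.

By \eqref{eq:qsmall}, $\kappa^{-1}\sA^{1/2}q$ lies in that ball. Therefore $q$ is unique and $\frac12\sA\le D^2\psi(\xi)\le2\sA$. It follows that $(t,x+z)$ is regular, that $\kappa(t,x+z)\asymp\kappa$, and that
\[
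\nabla v(x+z)=\xi_0+\kappa\sA^{-1/2}(\nabla\tilde\phi)^{-1}\bigl(\kappa^{-1}\sA^{-1/2}z\bigr).
\]
Differentiating this formula proves (b).

\emph{Step 5: proof of (d).} Apply Step 4 at all times in $[t-\tau/2,t]$. We obtain a regular tube of radius comparable to $\rho$ around $X(\cdot,y)$, in which $|Df|\lesssim1/\kappa\lesssim1/\tau$. If $\eps_0$ is small, Gr\"onwall's inequality keeps the backward integral curve of $f$ through $(t,z)$ in this tube, within $C|z-x|$ of its axis. That curve has zero excess, so $\tau(t,z)\ge\tau/2$. After reducing $\eps_0$, we can exchange $x$ and $z$ to get $\tau\ge\tau(t,z)/2$.
\end{proof}

We use the following consequences of (a) without further comment. For $t\le s$,
\[
\tau\lesssim\kappa,\qquad \kappa_s\asymp\kappa_t+s-t,\qquad \frac{\kappa_s}{\kappa_t}\lesssim\frac{\tau_s}{\tau_t}\lesssim\frac{\nu_s}{\nu_t},\qquad \frac h{\kappa^2}\lesssim\frac1\nu,\qquad h\le\frac\rho\nu,\qquad \sqrt{h\tau}=\frac\rho{\sqrt\nu}.
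\]

\begin{lemma}\label{lem:vol}
Almost every point of $[0,T]\times\Td$ is regular. The Jacobian $J=|\det D_yX|$ satisfies $J(t,y)\lesssim\kappa$ and $J(t,y)\lesssim J(s,y)$ for $\sigma(y)<t\le s$. Moreover $|\{\nu\le\ell\}|\lesssim\ell h$ for every $\ell>0$.
\end{lemma}

\begin{proof}
The points that are not regular lie in the image of the graph of $\sigma$, a null set, under the smooth map $(t,y)\mapsto(t,X)$. The first bound on $J$ follows from $D_yX=\sA D_y\Xi$. The second follows from $\dv f\ge-C$, a consequence of semiconcavity. Finally,
\begin{equation}\label{eq:Jint}
\int_{\sigma(y)}^sJ(t,y)\,dt\lesssim\tau_s\kappa_s=h\nu_s .
\end{equation}
Take the supremum over those $s$ with $\nu_s\le\ell$ and integrate over $y\in\Td$.
\end{proof}

\begin{lemma}\label{lem:merge}
Let $(t,x)$ be regular, and let $z$ be a path from $(t,x)$ with velocities in $A$. For $s\ge t+\tau_t$,
\[
|z(s)-\gamma(s)|\lesssim(s-t)\sqrt{\Ex(z;t,s)/\tau_t}.
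\]
\end{lemma}

\begin{proof}
Replace $z$ by a minimizer with the same endpoints, which does not increase the excess. Its initial costate $p'$ is bounded. For $|v|\le\tau_t$, perturb it by $v\,(1-(r-t)/\tau_t)_+$. This gives
\[
u(t,x+v)\le u(t,x)+\Ex(z;t,s)+p'\cdot v+C|v|^2/\tau_t .
\]
Compare with \eqref{eq:parab}, taking for $v$ a small multiple of $\tau_t(\nabla u(t,x)-p')$. We get $\tau_t|\nabla u(t,x)-p'|^2\lesssim\Ex(z;t,s)$. Two solutions of \eqref{eq:ham} that start at the same position separate by at most $C(s-t)$ times the difference of their initial costates.
\end{proof}

\subsection{Correctors and stability of trajectories}

We can write $\Phi_{t,s}(x)=x+(s-t)\Theta(t,s,x,\nabla u(t,x))$ with $\Theta$ smooth. By Lemma~\ref{lem:geom}(b), the $k$th derivative of a smooth function of $(x,\nabla u)$ is $O(\kappa^{1/2-3k/2})$ for $k\ge1$. Hence
\begin{equation}\label{eq:flow}
|D^k\Phi_{t,s}|\le C_k\,\kappa_s\,\kappa_t^{1/2-3k/2}\qquad(k\ge1).
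\end{equation}
On the regular set put $\mathcal I[F](t,x)=\int_t^TF(s,\gamma(s))\,ds$, and define
\begin{gather*}
w_1=\mathcal I[N\Delta u]+g_1\circ\Phi_{t,T},\qquad
w_2=\mathcal I\Bigl[N\Delta w_1-\tfrac16\textstyle\sum_iH_{p_i}\partial_i^3u-\tfrac12H_{pp}\nabla w_1\cdot\nabla w_1\Bigr],\\
Z=u+hw_1+h^2w_2,\qquad \Gamma=\mathcal I\bigl[|\nabla w_1|^2+\kappa^{-2}\bigr].
\end{gather*}
The derivatives of $H$ are evaluated at $(t,x,\nabla u)$.

\begin{lemma}\label{lem:corr}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $|D^kw_1|\le C_k\kappa^{-3k/2}$ for $k\ge1$, and $|D^kw_2|\le C_k\kappa^{-2-3k/2}$ for $k\ge0$. The oscillation of $w_1$ on each $\B_{\eps_0}$ is $O(1)$, and
\[
|w_1(t,x)-w_1(s,\gamma(s))|\lesssim\log\bigl(2+(s-t)/\kappa_t\bigr).
\]
\item Where $\nu\ge1/\eps_0$, we have $|D^2Z|\lesssim1/\kappa$ and $|\nabla_hZ-\nabla u|\lesssim h\kappa^{-3/2}$. There the residual $\mathcal F=-\partial_tZ+H(t,x,\nabla_hZ)-Nh\Delta_hZ$ satisfies $|\mathcal F|\lesssim h^3\kappa^{-5}$.
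\item We have $\Gamma\lesssim\kappa^{-2}$ and $\int_0^T\!\int_{\Td}\Gamma\,dx\,dt\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $|D^jF|\le C_j\kappa^{-m-3j/2}$ for all $j\ge0$. By \eqref{eq:flow}, a term of $D^k(F\circ\Phi_{t,s})$ that contains $D^jF$ is
\[
O\bigl(\kappa_s^{-m}(\kappa_t/\kappa_s)^{j/2}\kappa_t^{-3k/2}\bigr).
\]
Its integral in $s$ is $O(\kappa_t^{1-m-3k/2})$ if $m+j/2>1$. Use this with $m=1$ and $k\ge1$ for $w_1$, and then with $m=3$ for $w_2$. The term $g_1\circ\Phi_{t,T}$ is covered by \eqref{eq:flow}. The last two claims follow from $\rho\lesssim\kappa^{3/2}$ and $|\Delta u|\lesssim1/\kappa$.

(b) The stencil lies in $\B_{\eps_0}$, and $h\lesssim\kappa^2$. Taylor's formula gives
\begin{align*}
\nabla_hZ&=\nabla u+h\nabla w_1+h^2\bigl(\nabla w_2+\tfrac16(\partial_i^3u)_i\bigr)+O(h^3\kappa^{-5}),\\
h\Delta_hZ&=h\Delta u+h^2\Delta w_1+O(h^3\kappa^{-5}).
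\end{align*}
Expand $H$ to second order in $p$. Since $-(\partial_t+f\cdot\nabla)\mathcal I[F]=F$, the terms of orders $1$, $h$ and $h^2$ cancel. By (a), the remaining terms are $O(h^3\kappa^{-5})$. The other two bounds also follow from (a).

(c) The pointwise bound follows from (a). By Lemma~\ref{lem:geom}(c) and \eqref{eq:flow},
\[
\kappa_t|\nabla w_1(t,X(t,y))|\lesssim1+\int_t^T\frac{\mu(s,y)}{s-\sigma(y)}\,ds .
\]
By Hardy's inequality, the right side is bounded in $L^2(\sigma(y),T)$, uniformly in $y$. Fubini's theorem and \eqref{eq:Jint} now give
\[
\iint\Gamma\,dx\,dt\lesssim\int_{\Td}\int_{\sigma(y)}^T\kappa_s^2\bigl(|\nabla w_1|^2+\kappa_s^{-2}\bigr)\,ds\,dy\lesssim1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\eps\le\eps_0$ be sufficiently small, and let $(t,x)$ be regular. Suppose that a right-continuous path satisfies
\[
z(r)=x+\int_t^rf(r',z(r'))\,dr'+\zeta(r),\qquad|\zeta(r)|^2\le I\tau_r\qquad(t\le r\le s),
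\]
and that $z(r)\in\B_\eps(r,\gamma(r))$ for $t\le r<s$. Then
\[
|z(s)-\gamma(s)|^2\lesssim\rho_s^2\,\frac Ih\,\nu_s^{-1/3}\nu_t^{-2/3}.
\]
\end{lemma}

\begin{proof}
Let $e=z-\gamma$. In the balls, $|Df|\lesssim1/\kappa$ and $|D^2f|\lesssim\kappa^{-5/2}$. Hence
\[
(e-\zeta)'=Df(r,\gamma)(e-\zeta)+O\bigl((|\zeta|+\eps|e|)/\kappa_r\bigr).
\]
By \eqref{eq:flow}, the propagator from $r$ to $s$ is $O(\kappa_s/\kappa_r)$. Using $\tau_r/\kappa_r\lesssim\tau_s/\kappa_s$ and $\int_t^s\kappa_r^{-3/2}\,dr\lesssim\kappa_t^{-1/2}$, we obtain
\[
\frac{|e(s)|}{\kappa_s}\le C\sqrt{\frac{I\tau_s}{\kappa_s\kappa_t}}+C\eps\int_t^s\frac{|e(r)|}{\kappa_r}\,\frac{dr}{\kappa_r}.
\]
The same inequality holds at all earlier times, and its first term is increasing up to a constant factor. For small $\eps$, Gr\"onwall's inequality gives $|e(s)|^2\lesssim I\tau_s(\kappa_s/\kappa_t)^{4/3}$. Finally, $(\kappa_s/\kappa_t)^2\lesssim\nu_s/\nu_t$ and $\tau_s=\rho_s^2/(h\nu_s)$.
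\end{proof}

\section{Convergence results}\label{sec:conv}

Until Section~\ref{sec:disc}, $\beta$ may be any periodic $A$-valued feedback that is $C^1$ in $x$, is piecewise continuous in $t$ together with $D\beta$, and satisfies (F1) and (F2).

Fix $\eps$ as in Lemma~\ref{lem:stab}. By Lemma~\ref{lem:geom}(d), we may take it so small that characteristics through $\B_{2\eps}(s,\gamma(s))$ stay in $\B_{\eps_0/2}(r,\gamma(r))$ for $s-\tau_s/2\le r\le s$. On the regular set define
\[
E=U-u-hw_1,\qquad \D=R+|E| .
\]
Both vanish at $t=T$. By \eqref{eq:mono} and Lemma~\ref{lem:corr}(a),
\begin{gather}
E(t,x)\le E(s,\gamma(s))+Ch\log\bigl(2+(s-t)/\kappa_t\bigr),\label{eq:Emono}\\
D^2E\le C\kappa^{-1}I\quad\text{where }\nu\ge1.\label{eq:Esc}
\end{gather}

\subsection{The regret at good points}

Let $\nu_0$ be a large constant. A regular point $(t,x)$ is \emph{good} if $\nu_t\ge\nu_0$ and
\begin{equation}\label{eq:good}
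|E(s,z)|\le h\nu_s^{1/4}\qquad\text{for all }s\in[t,T],\ z\in\B_{2\eps}(s,\gamma(s)).
\end{equation}

\begin{proposition}\label{prop:good}
If $\nu_0$ is large enough, then at every good point
\[
R\lesssim h^2\Gamma+h\nu^{-4/3}\qquad\text{and}\qquad\D\le h .
\]
\end{proposition}

\begin{proof}
The constants in this proof do not depend on $\nu_0$.

\emph{Step 1: values.} We claim that, for every $s\ge t$,
\begin{equation}\label{eq:UZ}
|(U-Z)(s,z)|\lesssim h\nu_s^{-2}\qquad\text{if }|z-\gamma(s)|\le3\rho_s\nu_s^{-1/6}.
\end{equation}
Since $\nu_s\gtrsim\nu_0$ and \eqref{eq:good} is inherited by later points of $\gamma$, it suffices to treat $s=t$.

Start the controlled walk at $(t,z)$. Let $\vartheta$ be its first exit time from the balls $\B_\eps(r,\gamma(r))$, or $T$ if there is no exit. At time $\vartheta$ the walk lies in $\B_{2\eps}(\vartheta,\gamma(\vartheta))$. In these balls the control $a^Z=\alpha(r,z,\nabla_hZ)$ belongs to $A$, by Lemma~\ref{lem:corr}(b) and (A2). Dynkin's formula gives
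\begin{equation}\label{eq:dynkin}
(U-Z)(t,z)=\mathbb E\Bigl[(U-Z)(\vartheta,z(\vartheta))+\int_t^\vartheta\bigl(G(\nabla_hZ,a)-G(\nabla_hU,a)-\mathcal F\bigr)\,dr\Bigr],
\end{equation}
where the arguments $(r,z(r))$ are suppressed. The residual contributes $O(h^3\kappa_t^{-4})=O(h\nu_t^{-2})$. Put
\[
I_a=\int_t^\vartheta|a-a^Z|^2\,dr,\qquad Y=\sup_{t\le r\le T}\frac{|M(r)|^2}{h\tau_r\nu_r^{1/4}}.
\]
Applying \eqref{eq:BDG} on the intervals where $\tau_r\asymp2^j\tau_t$ gives $\mathbb EY^8\lesssim\sum_j(2^j\nu_t)^{-2}\lesssim\nu_t^{-2}$.

We have $|z-x|^2/\tau_t\le9h\nu_t^{2/3}$ and $\int_t^\vartheta|a^Z-f|^2\,dr\lesssim h$. So Lemma~\ref{lem:stab} applies to each path of the walk, with $I\lesssim h\nu_t^{2/3}+I_a+hY\nu_\vartheta^{1/4}$. If $\vartheta<T$, then $|z(\vartheta)-\gamma(\vartheta)|\ge\eps\rho_\vartheta$. For large $\nu_0$ this forces
\[
h\nu_\vartheta^{1/3}\nu_t^{2/3}\lesssim I_a+hY\nu_\vartheta^{1/4}.
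\]
Also $|(U-Z)(\vartheta,z(\vartheta))|\le2h\nu_\vartheta^{1/4}$, by \eqref{eq:good} and the bound on $w_2$. If $I_a$ is the larger term on the right, this quantity is at most $\frac\theta2I_a$. Otherwise $Y\gtrsim\nu_\vartheta^{1/12}$, and it is at most $ChY^8$. At time $T$ we have $U=Z$. Thus in all cases
\[
|(U-Z)(\vartheta,z(\vartheta))|\le\tfrac\theta2I_a+ChY^8 .
\]
The choice $a=a^Z$ in \eqref{eq:dynkin} has $I_a=0$ and gives the upper bound in \eqref{eq:UZ}. The choice $a=\alpha(r,z,\nabla_hU)$ gives the lower bound, because $\int G(\nabla_hZ,a)\,dr\ge\frac\theta2I_a$ by \eqref{eq:gap}.

\emph{Step 2: gradients.} In this step $\tau,\kappa,\rho,\nu$ are evaluated at $(s,\gamma(s))$. We have $D^2(U-Z)\le C\tau^{-1}I$. Take a step of length $\sqrt{h\tau}/\nu=\rho\nu^{-3/2}$ against the gradient and use \eqref{eq:UZ}. This gives
\[
|\nabla(U-Z)|\lesssim\sqrt{h/\tau}\,\nu^{-1}\qquad\text{for }|z-\gamma(s)|\le2\rho\nu^{-1/6}.
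\]
On this ball, both $h^2|\nabla w_2|$ and the oscillation of $h\nabla w_1$ are $O(h\kappa^{-3/2}\nu^{-1/6})$. Also $h\kappa^{-3/2}\lesssim\sqrt{h/\tau}\,\nu^{-1/2}$. Hence $|\nabla U-\nabla u|\lesssim b(s)$ there, where
\[
b(s)=h|\nabla w_1(s,\gamma(s))|+h/\kappa+\sqrt{h/\tau}\,\nu^{-2/3}.
\]
Apply (F1) with $p=\nabla u(s,z)$ at a point with $|z-\gamma(s)|\le\rho\nu^{-1/6}$. The variation of $\nabla u$ in the larger ball contributes $O(h/\kappa)$. Points outside that ball contribute
\[
O\bigl(e^{-\delta_1\nu^{5/6}/\sqrt\kappa}\bigr)=O(\kappa\nu^{-5/3})=O(b(s)),
\]
since $h/\tau=\kappa/\nu$. We conclude that
\begin{equation}\label{eq:betaf}
|\beta-f|(s,z)\lesssim b(s)\qquad\text{if }|z-\gamma(s)|\le\rho_s\nu_s^{-1/6}.
\end{equation}

\emph{Step 3: the closed loop.} We have
\[
\int_t^Tb^2\,ds\lesssim h^2\Gamma(t,x)+h\nu_t^{-4/3}\lesssim h/\nu_t .
\]
As long as the closed-loop trajectory stays in the region \eqref{eq:betaf}, Lemma~\ref{lem:stab} applies with $I=h$. It gives $|z(s)-\gamma(s)|\le C\nu_t^{-1/3}\rho_s\nu_s^{-1/6}$. So for large $\nu_0$ the trajectory never reaches the boundary of that region. By \eqref{eq:gap}, $R(t,x)\lesssim\int_t^Tb^2\,ds$. Together with \eqref{eq:UZ}, this also gives $\D\lesssim h/\nu_t$, which is at most $h$ for large $\nu_0$.
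\end{proof}

We now fix $\nu_0$. It remains to show that few points fail to be good, and that the regret at those points is rarely much larger than $h$.

\subsection{Large errors force large Jacobians}

Let $\mathrm H(\bar\tau)$ be the statement that $\D\le h$ at every regular point with $\tau\ge\bar\tau$.

\begin{lemma}\label{lem:jac}
There are constants $C_1$ and $C$, independent of $\bar\tau$, with the following property. Assume $\mathrm H(\bar\tau)$. Let $(t,x)$ be regular, let $L\ge2$, and let $t\le s\le\min\{T,t+L\kappa_t\}$. Suppose that $s=T$ or
\[
s-t\ge C_1\bigl(\kappa_t+\bar\tau+R(t,x)/\tau_t\bigr).
\]
Then
\[
\det D\Psi_{t,s}(x)\ge L^{-C}e^{\D(t,x)/(C_0h)} .
\]
If $s<T$, then also $\Psi_{t,s}(x)\in\B_\eps(s,\gamma(s))$.
\end{lemma}

\begin{proof}
Let $z=\Psi_{t,s}(x)$, and suppose first that $s<T$. For large $C_1$, Lemma~\ref{lem:merge} gives $z\in\B_\eps(s,\gamma(s))$. By Lemma~\ref{lem:geom}(d), $\tau\ge\bar\tau$ at both $(s,z)$ and $(s,\gamma(s))$. So $\D\le h$ at both points. By Lemma~\ref{lem:corr}(a), $w_1(s,z)=w_1(t,x)+O(\log L)$. These last two conclusions also hold when $s=T$, because then $\D=0$ and $w_1=g_1$.

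The left side of (F2) equals $R(t,x)-R(s,z)+(U-u)(s,z)-(U-u)(t,x)$. Therefore
\[
R(t,x)-E(t,x)\le C_0h\log\det D\Psi_{t,s}(x)+Ch\log L .
\]
By \eqref{eq:Emono}, $E(t,x)\le Ch\log L$. Since $|E|=2E_+-E$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:H}
The statement $\mathrm H(C_*\sqrt h)$ holds for some constant $C_*$. Moreover $E\le Ch$ wherever $\nu\ge1$.
\end{lemma}

\begin{proof}
The statement $\mathrm H(\bar\tau)$ is vacuous for $\bar\tau>T$. It therefore suffices to deduce $\mathrm H(\bar\tau)$ from $\mathrm H(2\bar\tau)$ when $\bar\tau\ge C_*\sqrt h$. We show that
\begin{equation}\label{eq:log}
|E|\le Ch\log\nu\qquad\text{at regular points with }\tau\ge\bar\tau/2,
\end{equation}
with $C$ independent of $C_*$. At such points $\nu\gtrsim C_*^2$. For large $C_*$, Lemma~\ref{lem:geom}(d) then shows that every point with $\tau\ge\bar\tau$ is good, and Proposition~\ref{prop:good} completes the induction.

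Fix a point $(t,x)$ as in \eqref{eq:log}, and note that $\bar\tau\lesssim\kappa$. Inequality \eqref{eq:Emono} with $s=\min\{T,t+2\bar\tau\}$ gives $E(t,x)\le Ch$.

For the lower bound, let $B'=B(x,\sqrt{h\kappa})\subset\B_\eps(t,x)$. For dyadic $\Lambda\ge1$, consider the set of $x'\in B'$ with $\Lambda h\le\D(t,x')<2\Lambda h$. At these points $R/\tau\lesssim\Lambda\kappa$. So Lemma~\ref{lem:jac} applies to all of them, with a common time $s=\min\{T,t+C\Lambda\kappa\}$ and $L\asymp\Lambda$.

Their images under $\Psi_{t,s}$ lie in a ball of radius $C(\Lambda\kappa)^{3/2}$. If $s<T$, this follows from Lemma~\ref{lem:jac} and the bound $|D\Phi_{t,s}|\lesssim\Lambda$ on $B'$. If $s=T$, it holds because velocities are bounded and $\Lambda\kappa\gtrsim\kappa_T\gtrsim1$. The set therefore has measure
\[
\lesssim\Lambda^Ce^{-\Lambda/C_0}\kappa^{3d/2}\lesssim\Lambda^Ce^{-\Lambda/C_0}\nu^d|B'|,
\]
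where we used $\kappa^2/h\le\nu^2$.

Summing over dyadic $\Lambda\ge C\log\nu$ shows that $|E|\le Ch\log\nu$ on more than half of $B'$. That part of $B'$ contains a pair of points $x\pm v$. By \eqref{eq:Esc},
\[
E(t,x)\ge\tfrac12\bigl(E(t,x+v)+E(t,x-v)\bigr)-Ch,
\]
which proves \eqref{eq:log}.

The last assertion of the lemma follows from \eqref{eq:Emono} with $s=\min\{T,t+C_*\sqrt h\}$, since $\nu\ge1$ implies $\kappa\gtrsim\sqrt h$.
\end{proof}

\subsection{The layer around the singular set}

For $\ell\in2^{\mathbb Z}$, let $\mathcal L_\ell=\{\ell\le\nu<2\ell\}\subset[0,T]\times\Td$ and $\langle\ell\rangle=\ell+1/\ell$.

\begin{proposition}\label{prop:tail}
For all $\ell$ and all $\Lambda\ge1$,
\[
|\mathcal L_\ell\cap\{\D\ge\Lambda h\}|\lesssim h\,\langle\ell\rangle^Ce^{-\Lambda/(2C_0)} .
\]
\end{proposition}

\begin{proof}
By dyadic summation, it suffices to bound the measure of $\mathcal S=\mathcal L_\ell\cap\{\Lambda h\le\D<2\Lambda h\}$ by $C\ell hL^Ce^{-\Lambda/C_0}$. Here $L=C'\Lambda(1+1/\ell)$ with a large constant $C'$.

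For dyadic $k\le1$ and integers $m\ge0$, let $\mathcal S_{k,m}$ be the part of $\mathcal S$ where $k\le\kappa<2k$ and $mk\le t<(m+1)k$. We consider only nonempty parts. On $\mathcal S_{k,m}$,
\[
\tau\asymp\ell h/k,\qquad R/\tau\lesssim\Lambda k/\ell,\qquad\sqrt h\lesssim k/\sqrt\ell .
\]
By Lemma~\ref{lem:H}, Lemma~\ref{lem:jac} thus applies at every point of $\mathcal S_{k,m}$, with the common time $s=\min\{T,(m+L)k\}$. The points $\Psi_{t,s}(x)$ lie in a set $\mathcal T_{k,m}$, defined as follows. If $s=T$, it is $\Td$. If $s<T$, it is the neighborhood of radius $C(Lk)^{3/2}$ of
\[
\mathcal P_{k,m}=\{\Phi_{t,s}(x):(t,x)\in\mathcal S_{k,m}\}.
\]

\emph{Step 1: time spent in $\mathcal S_{k,m}$.} Suppose a closed-loop trajectory $z$ visits $\mathcal S_{k,m}$ at times $t<t'$, and $t'-t$ exceeds a large multiple of $\ell h/k$. We claim that $\Ex(z;t,t')\gtrsim\ell h$. Otherwise Lemma~\ref{lem:merge} would place $z(t')$ in $\B_\eps(t',\gamma(t'))$, where $\gamma$ starts at $(t,z(t))$. This would give $\tau(t',z(t'))\gtrsim t'-t$, a contradiction.

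The total excess after any visit is less than $2\Lambda h$. So there are $O(L)$ visits with this separation, and the time spent in $\mathcal S_{k,m}$ is $O(L\ell h/k)$. The change of variables $(t,x)\mapsto(t,\Psi_{t,s}(x))$ yields
\[
|\mathcal S_{k,m}|\lesssim\ell h\,L^Ce^{-\Lambda/C_0}\,|\mathcal T_{k,m}|/k .
\]

\emph{Step 2: packing.} It remains to prove that $\sum_{k,m}|\mathcal T_{k,m}|/k\lesssim L^C$. If $s=T$, then $Lk\gtrsim\kappa_T\gtrsim1$. These pairs contribute $O(L^2)$.

Suppose $s<T$. Let $\mathcal T'_{k,m}$ be the neighborhood of $\mathcal P_{k,m}$ of radius $L^{-C_2}k^{3/2}$, where $C_2$ is chosen below. A maximal separated subset of $\mathcal P_{k,m}$ shows that $|\mathcal T_{k,m}|\lesssim L^C|\mathcal T'_{k,m}|$.

Let $z\in\mathcal T'_{k,m}$. Then $z$ is within $L^{-C_2}k^{3/2}$ of $\gamma(s)$ for some $(t,x)\in\mathcal S_{k,m}$. Put $t_1=t+\delta k$ with $\delta$ small. On $[t_1,s]$, the balls $\B_\eps(r,\gamma(r))$ have radius $\gtrsim\delta k^{3/2}$. In them $|Df|\lesssim1/\kappa_r$, and $\int_{t_1}^sdr/\kappa_r\lesssim\log L$. For $C_2$ large, depending on $\delta$, Gr\"onwall's inequality keeps the optimal characteristic $X(\cdot,y')$ through $(s,z)$ in these balls back to time $t_1$.

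At time $t_1$, Lemma~\ref{lem:geom}(a) and (d) then give
\[
k\asymp\kappa_*(y')+\ell h/k+\delta k,\qquad|\sigma(y')-mk|\lesssim k,
\]
with constants independent of $\delta$. For small $\delta$, the first relation implies $k\asymp\kappa_*(y')+\sqrt{\ell h}$. Thus $y'$ determines $(k,m)$ up to a bounded number of choices. In other words, the sets $\mathcal Y_{k,m}=\Phi_{s,T}(\mathcal T'_{k,m})\subset\Td$ have bounded overlap. By Lemma~\ref{lem:vol}, $|\mathcal T'_{k,m}|\lesssim Lk\,|\mathcal Y_{k,m}|$. Summing over $(k,m)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:bad}
The points of $\mathcal L_\ell$ that are not good form a set of measure $O(h/\langle\ell\rangle)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:vol}, we may assume that $\ell$ is large. Suppose $(t,X(t,y))\in\mathcal L_\ell$ is not good. Then \eqref{eq:good} fails at some $(s,z)$, with $\ell'\le\nu_s<2\ell'$ for a dyadic $\ell'\gtrsim\ell$. Since $E\le Ch$ by Lemma~\ref{lem:H}, we must have $E(s,z)<-h\ell'^{1/4}$.

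For $s-\tau_s/2\le r\le s$, the characteristic through $(s,z)$ passes through a point $z_r\in\B_{\eps_0/2}(r,X(r,y))$. By \eqref{eq:Emono}, $E(r,z_r)\le-h\ell'^{1/4}+Ch$. By \eqref{eq:Esc}, $E\le-\frac12h\ell'^{1/4}$ on at least half of the ball $B(z_r,\sqrt{h\tau_r})$. So the set
\[
F=\{\nu\asymp\ell',\ \D\ge\tfrac12h\ell'^{1/4}\}
\]
fills a fraction $\gtrsim\ell'^{-d/2}$ of $\B_{\eps_0}(r,X(r,y))$ at time $r$.

Let $F^*$ be the set of regular points whose balls $\B_{\eps_0}$ are filled to this extent. Since $\rho$ varies by a bounded factor on each ball, Fubini's theorem gives $|F^*|\lesssim\ell'^{d/2}|F|$. By Lemma~\ref{lem:vol},
\[
\int_{\sigma(y)}^sJ\,dr\lesssim\int_{s-\tau_s/2}^sJ\,dr\le\int_{\sigma(y)}^T\mathbf 1_{F^*}(r,X(r,y))\,J\,dr .
\]
Take the supremum over such $s$ and integrate in $y$. The points that precede a failure at level $\ell'$ thus have measure $O(|F^*|)$. By Proposition~\ref{prop:tail}, this is $O(h\ell'^Ce^{-\ell'^{1/4}/(4C_0)})$. Sum over $\ell'\gtrsim\ell$.
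\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:good}, Lemma~\ref{lem:corr}(c) and Lemma~\ref{lem:vol},
\[
\iint_{\text{good}}R\lesssim h^2+\sum_{\ell\ge1}h\ell^{-4/3}\cdot\ell h\lesssim h^2 .
\]
At good points $R\le h$, so $e^{\delta R/h}-1\lesssim R/h$ there. These points contribute $O(h)$.

By Lemma~\ref{lem:bad}, the other points have total measure $O(h)$. For $\Lambda>1$, that lemma and Proposition~\ref{prop:tail} give
\[
|\{R\ge\Lambda h\}|\lesssim h\sum_\ell\min\bigl\{\langle\ell\rangle^{-1},\ \langle\ell\rangle^Ce^{-\Lambda/(2C_0)}\bigr\}\lesssim he^{-2\delta\Lambda}
\]
for some $\delta>0$. Hence these points also contribute $O(h)$. The $L^p$ bounds follow from $r^p\le C_p(e^{\delta r}-1)$ for $r\ge0$.
\end{proof}

\subsection{The discounted problem}\label{sec:disc}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
\emph{Step 1: the trapping region.} The sets $\Omega_r$, $1\le r\le5$, are forward invariant under $\Phi_t$. By (T3) and variation of constants, all derivatives of $\Phi_t$ grow subexponentially on $\Omega_5$. Hence
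\[
W=N\int_0^\infty e^{-\lambda t}\Delta V\circ\Phi_t\,dt
\]
is smooth there, with bounded derivatives, and solves $\lambda W-f\cdot\nabla W=N\Delta V$.

Let $F_h[\varphi]=\lambda\varphi+H_A(x,\nabla_h\varphi)-Nh\Delta_h\varphi$. Put $q=(Q-3)_+$ and $\chi=\delta q^3$ with $\delta$ small. On $\Omega_4$, Taylor's formula gives
\[
F_h[V+hW\pm\chi]=\pm(\lambda\chi-f\cdot\nabla\chi)+O(\delta^2q^4+h\delta q+h^2).
\]
By (T1), $-f\cdot\nabla\chi\gtrsim\delta q^2$. Hence $\pm F_h[V+hW\pm\chi]\ge-Ch^2$. On $\Omega_5\setminus\Omega_4$ we have $\chi\ge\delta>|V^h-V-hW|$ for small $h$. The discrete maximum principle now yields
\begin{equation}\label{eq:core}
|V^h-V-hW|\lesssim h^2\qquad\text{on }\Omega_3 .
\end{equation}
It follows that $|\beta-f|\lesssim h$ on $\{Q\le2\}$. So $\Omega_2$ is invariant for the closed loop, and $R\lesssim h^2$ on $\Omega_2$ by \eqref{eq:gap}.

\emph{Step 2: an auxiliary finite-horizon problem.} The set of optimal trajectories is compact for locally uniform convergence. By (T2), there is $T_0$ such that all of them lie in $\Omega_1$ at all times $t\ge T_0$. Put $T_1=T_0+1$ and $T=2T_0+1$. Measure excess with the cost $e^{-\lambda t}c$ and the function $e^{-\lambda t}V$. By compactness and lower semicontinuity of the cost, there is $\delta_2>0$ with the following property.
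\begin{quote}
$(*)$ A path with velocities in $A$, defined on a subinterval of $[0,T]$ of length at least $T_0$, ends in $\Omega_{3/2}$ if its excess is at most $\delta_2$.
\end{quote}
Choose a smooth $g\ge V$ with $g=V$ on $\Omega_2$ and $g>V$ outside $\Omega_3$. To do so, patch $V$ with a slightly raised mollification of $V$, using a fixed cutoff supported in $\Omega_3$. In this way $\|g-V\|_\infty$ can be made arbitrarily small while the Lipschitz and semiconcavity constants stay bounded. Choose also a smooth $g_1$ equal to $W$ on $\Omega_3$.

Let $u$ be the value for the running cost $e^{-\lambda t}c$ and terminal cost $e^{-\lambda T}g$. Let $U$ solve \eqref{eq:U} with terminal value $e^{-\lambda T}(g+hg_1)$. By \eqref{eq:lip}, (A2) holds for this problem if $g$ is close enough to $V$. By the choice of $T_0$, we have $u=e^{-\lambda t}V$ for $t\le T_1$. We claim that
\begin{equation}\label{eq:close}
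|U-e^{-\lambda t}V^h|\lesssim h^2\qquad\text{for }t\le T_1 .
\end{equation}

By \eqref{eq:core} and $V^h\le V+Ch$, we have $g+hg_1\ge V^h-Ch^2$ everywhere. Comparison gives the lower bound in \eqref{eq:close}. For the upper bound, run the walk from $(t,x)$ with the control that is optimal for $V^h$. Then
\[
U(t,x)-e^{-\lambda t}V^h(x)\le Ch^2+C\,\mathbb P\bigl(z(T)\notin\Omega_2\bigr).
\]
The process $M'(s)=\int_t^se^{-\lambda r}c\,dr+e^{-\lambda s}V^h(z(s))-e^{-\lambda t}V^h(x)$ is a martingale with jumps $O(h)$. Like $M$, it satisfies \eqref{eq:BDG}. By the fourth moment bound, outside an event of probability $O(h^2)$ both $\sup|M|$ and $|M'(T)|$ are below any prescribed constant. The path $z-M$ then has excess at most $\delta_2$. By $(*)$ it ends in $\Omega_{3/2}$, and so $z(T)\in\Omega_2$. This proves \eqref{eq:close}.

\emph{Step 3: reduction.} Let $\hat\beta$ be the stationary feedback $\beta$ on $[0,T_1]$, and a feedback of type (G) for $U$ on $(T_1,T]$. By \eqref{eq:close}, on $[0,T_1]$ it differs by $O(h)$ from the feedback of the same type built from $U$. So it satisfies (F1).

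On $[0,T_1]$ it satisfies (F2) for $e^{-\lambda t}V^h$, by the remark after Proposition~\ref{prop:F}. By \eqref{eq:close}, it does so for $U$ as well. Adding the estimates for the two time intervals, with a common $C_0$, gives (F2) on $[0,T]$. The proof of Theorem~\ref{thm:main} therefore applies to the regret $\hat R$ of $\hat\beta$.

Let $t\in[0,1]$. The closed-loop trajectory from $(t,x)$ has excess at most $\hat R(t,x)$ on $[t,T_1]$. If $\hat R(t,x)\le\delta_2$, it reaches $\Omega_2$ by $(*)$, and its remaining discounted regret is $O(h^2)$. Otherwise we use that $R$ is bounded. In both cases
\[
R(x)\le C\hat R(t,x)+Ch^2 .
\]
Exponentiate with a smaller $\delta$ and integrate over $[0,1]\times\Td$.
\end{proof}

\section{Sharpness and examples}\label{sec:sharp}

Both feedbacks have spatial Lipschitz constant $O(1/h)$. The next result shows that, when there is a shock, their order of regret is optimal for that Lipschitz constant.

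\begin{proposition}\label{prop:lower}
Under Assumption~\ref{ass:A}, suppose that a Lipschitz graph $\{x_d=\varphi(t,x')\}$ passes through a point $(t_0,x_0)$ with $0<t_0<T$. Suppose also that $\nabla u$ has different limits at this point from the two sides of the graph. Then, for large $\Lambda$, every periodic Borel feedback with values in $A$ that is $\Lambda$-Lipschitz in $x$ satisfies
\[
\|R\|_{L^p}\gtrsim\Lambda^{-1-1/p}\qquad(1\le p<\infty).
\]
The same holds for the discounted problem, with $V$ in place of $u$ and $\varphi$ independent of $t$.
\end{proposition}

\begin{proof}
The two limits of $f$ are different. For $(t,x')$ near $(t_0,x_0')$, consider the two vertical segments of length $\delta/\Lambda$ that end on the graph. If $\delta$ is small, then $|\beta-f|\gtrsim1$ on one of them, wherever $f$ is defined. So this inequality holds on a set $\mathcal S$ of measure $\gtrsim1/\Lambda$ that lies within $1/\Lambda$ of a fixed piece of the graph.

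The flow is bi-Lipschitz. Hence almost every trajectory passes through points of differentiability of $u$ at almost every time. By \eqref{eq:gap}, almost everywhere
\[
R(t,x)\gtrsim R_1(t,x):=\int_t^{\min\{T,\,t+1/\Lambda\}}\mathbf 1_{\mathcal S}(s,\Psi_{t,s}(x))\,ds .
\]
On these time intervals the Jacobian of the flow is at most $e^d$. Therefore $\iint R_1\gtrsim\Lambda^{-2}$. The support of $R_1$ has measure $O(1/\Lambda)$, and H\"older's inequality gives the claim. For the discounted problem, apply the argument to $e^{-\lambda t}V$.
\end{proof}

\begin{proposition}\label{prop:T}
Let $c=c(x,a)\ge0$ satisfy (A1). Suppose its zero set is a nonempty finite set of points $(x_j,0)$, and that its full Hessian is positive definite at each of them. Then Assumption~\ref{ass:T} holds for all sufficiently small $\lambda>0$.
\end{proposition}

\begin{proof}
Let $r(x)$ be the distance from $x$ to $\{x_j\}$. Then $c\asymp r^2+|a|^2$. It follows that $V\asymp r^2$, uniformly for $\lambda\le1$. The upper bound uses a straight path of unit duration, and the lower bound uses $\int_0^1(r(z)^2+|\dot z|^2)\,dt\gtrsim r(z(0))^2$.

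Along an optimal trajectory, $\frac d{dt}V=\lambda V-c\le-V/C$ if $\lambda$ is small. So the trajectory converges to some $x_j$, and $r$ stays below a multiple of its initial value. Its costate $p=-\nabla_ac$ is a supergradient of the nonnegative semiconcave function $V$. Hence $|p|\le C_\lambda r$. The pair $(x,p)$ solves $\dot x=-H_p$, $\dot p=\lambda p+H_x$.

For $\lambda=0$, the linearization at $(x_j,0)$ is the Hamiltonian matrix of a controllable linear--quadratic problem with positive definite cost. It is hyperbolic, and its stable space is a graph over $x$. Both properties persist for small $\lambda$. By the stable manifold theorem, optimal pairs that start near $x_j$ lie on a smooth graph over $x$. Thus $V$ is smooth near $x_j$, and $x_j$ is a linearly stable equilibrium of $f$. Take $Q$ equal to a large multiple of $V$ near $\{x_j\}$ and greater than $5$ elsewhere.
\end{proof}

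\begin{remark}[A discounted example with shocks]\label{rem:example}
Let $c=\frac12|a|^2+\sum_i\sin^2(\pi x_i)$, with $\lambda$ small and $A$ large. Then $V=\sum_iV_1(x_i)$, where $V_1$ is symmetric about $\frac12$ and bounded uniformly in $\lambda$. If $V_1$ were differentiable at $\frac12$, the equation would give $\lambda V_1(\frac12)=1$, which is false for small $\lambda$. So $V_1$ has a corner there. Theorem~\ref{thm:disc} and Propositions~\ref{prop:lower} and~\ref{prop:T} give
\[
\|R\|_{L^p}\asymp h^{1+1/p}\qquad(1\le p<\infty).
\]
The values are only first order accurate: by \eqref{eq:core}, $V^h-V=hW+O(h^2)$ near the origin, and $W(0)=N\Delta V(0)/\lambda>0$. At $x=(\frac12,\dots,\frac12)$ the pointwise policy vanishes by symmetry. Its regret there is $d/\lambda-V(x)>0$ for every $h$, so $R$ does not tend to zero uniformly.
\end{remark}

\section{Conclusion}

For smooth, periodic, fully actuated problems with uniformly convex cost and inactive control bounds, the centered monotone scheme yields controls that are one order more accurate, in mean cost, than its values. The initial conditions with regret larger than $h$ have measure $O(h)$, and the regret has an exponential tail on that set. Shocks and conjugate points cause no loss of order. When a shock is present, the order is optimal among feedbacks with Lipschitz constant $O(1/h)$.

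We have not proved the estimate for the unaveraged policy with a non-diagonal control Hessian, for a single fixed initial time on a finite horizon, or for discounted problems without Assumption~\ref{ass:T}. Active constraints and underactuated dynamics are also outside the argument, which uses uniform convexity in every direction in both \eqref{eq:two} and \eqref{eq:parab}.

\end{document}
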